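\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\PP}{{\cal P}}
\newcommand{\NN}{{\cal N}}
\newcommand{\CC}{{\cal C}}

\begin{document}
\title{Tight Bounds for Determining the Number of Defectives
in Randomized Adaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider adaptive group testing algorithms that, with probability at least
$1-\delta$, output the exact number $d$ of defectives among $n$ items. We show
that for all $n$, $d$ and $\delta\le 1/3$ the optimal number of tests is
$d\log_2\min\{d/\delta,\,n/d\}\pm O(d)$. This closes the gap of $d\log_2 d$
tests left by Bshouty et al.\ (SWAT 2020), and improves both their lower bound
and their algorithm.
\end{abstract}

\section{Introduction}

In group testing, an unknown subset $I$ of $n$ items is {\it defective}. A
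{\it test}, or {\it query}, is a set $Q$ of items, and its answer tells us
whether $Q$ meets $I$. The model goes back to Dorfman's work on blood
screening~\cite{D43}; see~\cite{AJS19} for a survey of its theory and
applications. An algorithm is {\it adaptive} if it may look at the earlier
answers before it chooses a test.

In some applications, such as measuring the infection rate in a population of
insects~\cite{T62,WHB80}, the quantity of interest is $d=|I|$ and the
identities of the defectives do not matter. Identifying them takes
$d\log(n/d)\pm O(d)$ tests. A randomized algorithm that is allowed to err can
count them with a number of tests that does not depend on $n$.

In this paper we determine the cost of exact counting up to an additive
constant per defective, for every number of items and every error probability
up to $1/3$. The main contribution is the lower bound.

\subsection{Previous and New Results}

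All algorithms below are adaptive, $\delta$ is the error probability, and
$\log$ is to base~$2$. Cheng~\cite{C11} gave a Monte Carlo algorithm that
counts the defectives with about $4cd\log d$ queries and error $d^{1-c}$.
Bshouty, Haddad-Zaknoon, Boulos, Moalem, Nada, Noufi and Zaknoon~\cite{BH20}
reduced the number of queries to
\begin{equation}\label{old}
d\log\frac d\delta+O\left(d+\log d\log\frac1\delta\right).
\end{equation}
They proved the lower bound $d\log(1/(2d\delta))-1$ for
$\delta\ge 1/(2(n-d+1))$, and $d\log(n/d)-O(d)$ for smaller $\delta$. When
$\log(d/\delta)=o(\log n)$ they obtained $(1-o(1))d\log(1/(2\delta))$. A gap of
at least $d\log d$ remains. For constant $\delta$ this is the whole leading
term of~(\ref{old}), and for $\delta=d^{-c}$ it is a constant fraction of it.

The closest result outside group testing is due to Sa\u{g}lam~\cite{S18}. For
$d^2<\delta n$ he proved $\Omega(d\log(d/\delta))$ lower bounds for the
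communication complexity of the $d$-Hamming distance problem and for parity
decision trees that decide the $d$-Hamming weight problem. A group test can be
simulated by random parities, and the errors can be controlled by backtracking
in the style of~\cite{FRPU94}. We therefore regard the order of magnitude of the
query complexity as known in that range. This route loses a constant factor,
so it does not give the leading term.

Multiplicative estimation of $d$ is treated in~\cite{BB18,FJOPS16} for
randomized adaptive algorithms, in~\cite{BHZ20} for deterministic algorithms,
and in~\cite{BHa23} for non-adaptive algorithms.

Our results are stated in terms of
$$R:=\min\left\{\frac d\delta,\ \frac nd\right\}.$$

We first prove that, for $\delta\le 1/3$, every Monte Carlo algorithm needs
$$d\log R-O(d)$$
queries, even if it is promised that $|I|\in\{d,d+1\}$ (Theorem~\ref{LB}). The
constant in the $O(d)$ is absolute, and no relation between $n$, $d$ and
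$\delta$ is assumed. In particular, whenever $n=O(d^2/\delta)$, counting the
defectives is as hard as finding them, up to $O(d)$ queries. The bounds
of~\cite{BH20} give this for $n=O(1/\delta)$.

We then give an algorithm that does not know $d$ and never asks more than
$$d\log R+13d$$
queries (Theorem~\ref{UB}). This removes the term $\log d\log(1/\delta)$
from~(\ref{old}) and matches the lower bound.

The Appendix contains three further consequences of our method. The lower bound
holds for every fixed $\delta<1$ if there is no promise on $|I|$. The expected
number of queries is at least $(1-\delta)d\log R-O(d)$, and the factor
$1-\delta$ is the right one. Finally, for $n\ge d^2$ and
$1\le\Delta\le\sqrt d$, estimating $d$ within $\pm\Delta$ takes
$d\log(d/\Delta^2)\pm O(d)$ queries.

\section{Definitions and Preliminary Results}
This section fixes the notation and the model, and proves two elementary
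lemmas on probability distributions.

\subsection{Notations and Definitions}
The items are $[n]=\{1,\ldots,n\}$. A query $Q\subseteq[n]$ is {\it positive}
if $Q\cap I\ne\emptyset$ and {\it negative} otherwise. All constants, including
those hidden in $O(\cdot)$, are absolute. For a distribution $\nu$ on $[n]$ we
write $\nu(V)=\sum_{y\in V}\nu(y)$.

Let $\Omega_r$ be the set of ordered $r$-tuples of distinct items, and let
$(n)_r=|\Omega_r|=n(n-1)\cdots(n-r+1)$. We also treat a tuple as the set of its
entries. For a tuple $x$, put $x_{<k}=(x_1,\ldots,x_{k-1})$. We write $x_{-i}$
for $x$ with entry $i$ deleted, and $x_{-ij}$ for $x$ with entries $i$ and $j$
deleted.

A deterministic algorithm is a binary decision tree. We may assume that no
query is repeated along a path. Let $L(x)$ be the leaf that is reached when the
defective set is $x$. For a leaf $\ell$, let $\PP_\ell$ be the set of positive
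queries on the path to $\ell$, and let $U_\ell$ be the set of items that lie in
no negative query on this path. For tuples $x$ of any length,
\begin{equation}\label{leaf}
L(x)=\ell\quad\Longleftrightarrow\quad x\subseteq U_\ell
\mbox{ and $x$ meets every }Q\in\PP_\ell .
\end{equation}

\subsection{Types of Algorithms}
A randomized algorithm draws a seed and then runs a deterministic algorithm
that depends on the seed. It {\it counts with error $\delta$} if, for every $I$,
its output is $|I|$ with probability at least $1-\delta$. Following~\cite{BH20},
we use two measures of cost.
\begin{enumerate}
\item The {\it query complexity at $d$} is the largest number of queries over
all seeds and all $I$ of size $d$. This is the cost of a {\it Monte Carlo}
algorithm.
\item The {\it expected query complexity at $d$} is the maximum, over all $I$
of size $d$, of the expected number of queries.
\end{enumerate}
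Our lower bounds do not restrict the running time, and they hold for
algorithms that are tuned to a particular $d$.

\subsection{Preliminary Results}

The first lemma replaces a distribution $\nu$ by a flatter distribution $f$
whose density is controlled by the typical density of $\nu$.

\begin{lemma}\label{flat}
For every distribution $\nu$ on $[n]$ there are a distribution $f$ on the
support of $\nu$ and a number $a>0$ such that
\begin{enumerate}
\item[(i)] $nf(y)f(V)\le a\,\nu(V)$ for all $y\in[n]$ and $V\subseteq[n]$; in
particular $nf(y)\le a$;
\item[(ii)] $\E_{y\sim\nu}\big[(a/(n\nu(y)))^{1/4}\big]\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $r>0$ let $\phi(r)=\nu(\{y:n\nu(y)\le r\})$. This is a right-continuous step
function that vanishes near $0$, so $\phi(r)^2/r$ attains its maximum at some
jump~$r_0$. Let $a=r_0/\phi(r_0)^2$, and let $f$ be $\nu$ conditioned on
$n\nu(y)\le r_0$. Then $nf(y)\le r_0/\phi(r_0)$ and $f(V)\le\nu(V)/\phi(r_0)$,
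which gives (i).

By the choice of $r_0$ we have $\phi(r)\le\sqrt{r/a}$ for all $r$. So the random
variable in (ii) is at least $t$ with probability $\phi(a/t^4)\le t^{-2}$. Its
mean is at most $1+\int_1^\infty t^{-2}\,{\rm d}t=2$.\qed
\end{proof}

The second lemma is a standard bound on the hazard that is accumulated before a
hitting time.

\begin{lemma}\label{hazard}
Let $X_1,\ldots,X_d$ be random items with any joint distribution, and fix
$Q\subseteq[n]$. Let
$$H(Q)=\sum_{k\in[d]:\ X_{<k}\cap Q=\emptyset}\Pr[X_k\in Q\mid X_{<k}].$$
Then $\E[e^{H(Q)/2}]\le2$.
\end{lemma}
\begin{proof}
We use induction on $d$; the case $d=0$ is trivial. Let $p=\Pr[X_1\in Q]$. If
$X_1\in Q$ then $H(Q)=p$. For any other value of $X_1$, apply the induction
hypothesis to the conditional distribution of $X_2,\ldots,X_d$. We get
$\E[e^{H(Q)/2}]\le e^{p/2}(p+2(1-p))=2e^{p/2}(1-p/2)\le2$.\qed
\end{proof}

\section{Lower Bounds}

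Our main result is the following.

\begin{theorem}\label{LB}
Let $1\le d<n$ and $0<\delta\le1/3$. Let $A$ be a randomized adaptive algorithm
that outputs $|I|$ with probability at least $1-\delta$ whenever
$|I|\in\{d,d+1\}$. Then the query complexity of $A$ at $d$ is at least
$$d\log\min\left\{\frac d\delta,\frac nd\right\}-O(d).$$
\end{theorem}

We derive it from a bound on how well any algorithm can tell $d$ defectives
from $d+1$. For an algorithm that accepts or rejects, let $p_k$ be its
acceptance probability when $I$ is a uniformly random set of size $k$.

\begin{theorem}\label{KEY}
There is a constant $C\ge1$ with the following property. Let $1\le d<n$, let
$\lambda\ge1$ and $b\ge0$ be real, and put
$$B=2^{\lambda+5b+7},\qquad \eta=2^{-bd}+\frac{dB}{n}.$$
Every randomized adaptive algorithm that never asks more than $\lambda d$
queries satisfies
$$p_d\le p_{d+1}+\eta+\sqrt{p_{d+1}\left(\frac{CB}{d}+2\eta\right)}.$$
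\end{theorem}

Let us first see that Theorem~\ref{KEY} implies Theorem~\ref{LB}.

\begin{proof}
Let $M$ be the query complexity of $A$ at $d$, and let
$\lambda=\max\{1,M/d\}$. Run $A$ for at most $\lambda d$ queries, and accept if
it halts with output $d$. Then $p_d\ge2/3$ and $p_{d+1}\le\delta$. Take $b=6$,
so that $B=2^{\lambda+37}$. If $B\le R/(64C)$, then $\eta\le1/32$ and
$\delta CB/d\le1/64$, and Theorem~\ref{KEY} gives the contradiction
$$\frac23\le\frac13+\frac1{32}+\sqrt{\frac1{64}+\frac1{48}}<0.56.$$
Hence $\lambda>\log R-43-\log C$, and $M\ge(\lambda-1)d\ge d\log R-O(d)$.\qed
\end{proof}

The rest of this section proves Theorem~\ref{KEY}. The plan is to add one item
to a random $d$-tuple without changing its leaf, and to show that the resulting
$(d+1)$-tuple has a density with small second moment. The new item is drawn,
roughly, from the distribution of an entry $X_k$ given the leaf and the
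preceding entries. It is hidden at a random later position, and the choice of
this position gains the factor $d$ in $d/\delta$. The gain is lost if the new
item can take the place of many of the old ones. Lemmas~\ref{private}
and~\ref{replace} show that, in the main case, it can take the place of only
$O(1)$ indispensable items on average.

The idea of lengthening a conditioned random sequence at a random position, and
of comparing with shorter sequences, comes from Sa\u{g}lam's work on random
walks~\cite{S18}. To keep the loss down to $O(d)$ queries we use a stopping
rule, a second moment computation, and the structure~(\ref{leaf}) of the
leaves.

The right-hand side in Theorem~\ref{KEY} is concave in $p_{d+1}$. By averaging
over the seed, it is enough to treat a deterministic tree of depth at most
$T:=\lambda d$. Fix such a tree. Let $X$ be uniform on $\Omega_d$ and let
$L=L(X)$. We use the following notions.
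\begin{itemize}
\item A leaf $\ell$ is {\it narrow} if $|U_\ell|\le2^{-\lambda/3}n$, and
{\it wide} otherwise. The event that $L$ is narrow is denoted by $\NN$.
\item A query $Q\in\PP_L$ is {\it private to $j$} if $Q\cap X=\{X_j\}$. The
number of such queries is $s_j$. Their intersection is $V_j=V_j(X)$, with the
convention that $V_j=\emptyset$ if $s_j=0$.
\item $\nu_k$ is the conditional distribution of $X_k$ given $L$ and $X_{<k}$.
\end{itemize}

We first show that, at a narrow leaf, few entries have much fewer than
$\lambda$ private queries.

\begin{lemma}\label{private}
Let $\Phi=\sum_{j:\,1\le s_j\le\lambda}\ln(\lambda/s_j)$. Then
$\E[\one_\NN\,\Phi]=O(d)$.
\end{lemma}
\begin{proof}
For a nonempty $S\subseteq[d]$, let $t(S)$ be the number of queries in $\PP_L$
that contain no $X_i$ with $i\notin S$. Put $\alpha=|S|/d$ and
$\gamma=(\alpha/30)^{3/2}$. We begin by proving
\begin{equation}\label{fewS}
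\Pr[\NN\mbox{ and }t(S)\le\gamma T]\le2^{-\lambda|S|/6}.
\end{equation}
Condition on the entries $X_i$, $i\notin S$. A query that contains one of them
is positive. Hence $L$ is determined by the set of times at which the $t(S)$
other positive queries are asked. The number of leaves that can occur with
$t(S)\le\gamma T$ is therefore at most
$$\sum_{i\le\gamma T}\binom{\lfloor T\rfloor}{i}
\le\gamma^{-\gamma T}(1+\gamma)^T\le(e/\gamma)^{\gamma T}
\le2^{5\gamma^{2/3}T}=2^{\lambda|S|/6},$$
where we used $\ln(e/\gamma)\le3\gamma^{-1/3}$. A given narrow leaf $\ell$ is
reached only if $X\subseteq U_\ell$. This is impossible unless the fixed entries
lie in $U_\ell$. If they do, it has conditional probability at most
$(|U_\ell|/n)^{|S|}\le2^{-\lambda|S|/3}$, because
$(|U_\ell|-i)/(n-i)\le|U_\ell|/n$. This proves~(\ref{fewS}).

Call $X$ {\it regular} if $t(S)>(\alpha/30)^{3/2}T$ for every $S$ with
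$\alpha=|S|/d\ge e2^{-\lambda/12}$. For each size $m$ in this range there are at
most $(e/\alpha)^m\le2^{\lambda m/12}$ sets. By~(\ref{fewS}),
$$\Pr[\NN\mbox{ and $X$ is not regular}]
\le\min\Big\{1,\sum_{m\ge1}2^{-\lambda m/12}\Big\}\le2\cdot2^{-\lambda/12}.$$
Since $\Phi\le d\ln\lambda$, this event contributes $O(d)$ to the expectation.

Now fix a regular $X$. Let $K=2\cdot30^{3/2}$. For $\sigma\in[1/\lambda,1]$ let
$J_\sigma=\{j:s_j\le\sigma\lambda\}$.

\begin{claim}
$|J_\sigma|\le2K\sqrt\sigma\,d$.
\end{claim}

The claim finishes the proof of the lemma, since it gives
$$\Phi=\int_{1/\lambda}^1|\{j:1\le s_j\le\sigma\lambda\}|\,
\frac{{\rm d}\sigma}{\sigma}\le4Kd .$$

To prove the claim, let $\beta=|J_\sigma|/d$ and $m=\lceil K^2\sigma^2d\rceil$.
If $|J_\sigma|<m$, then $\beta<K^2\sigma^2$, so
$\beta\le\sqrt\beta<K\sigma$ and we are done. Otherwise let $S$ be a uniformly
random $m$-subset of $J_\sigma$. We have
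$$\alpha=m/d\ge K^2\sigma^2\ge K^2/\lambda^2\ge e2^{-\lambda/12},$$
because $\lambda^22^{-\lambda/12}<200$ for all $\lambda\ge1$. By regularity,
$t(S)>2\alpha^{3/2}T/K$ for every choice of $S$.

At most $m\sigma\lambda=\alpha\sigma T\le\alpha^{3/2}T/K$ of the queries counted
by $t(S)$ are private to a member of $S$. Each of the others contains at least
two entries of $X$. A fixed query with at least two entries is counted only if
two specified indices belong to $S$. This has probability at most $q$, where
$q=0$ if $m=1$, and
$$q=\frac{m(m-1)}{|J_\sigma|(|J_\sigma|-1)}\le\frac{\alpha^2}{\beta^2}$$
if $m\ge2$. Averaging over $S$ gives $q>\alpha^{3/2}/K$. In particular $m\ge2$,
and hence $\alpha\le2K^2\sigma^2$. It follows that
$\beta^2<K\sqrt\alpha\le\sqrt2K^2\sigma$, which proves the claim.\qed
\end{proof}

An item can take the place of $X_j$ at the leaf $L$ only if it lies in every
query private to $j$. The next lemma bounds the total weight of such items.

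\begin{lemma}\label{replace}
There is a constant $C_0$ such that
$$\E\Big[\one_\NN\sum_{1\le k\le j\le d}\nu_k(V_j)\Big]\le C_0d.$$
\end{lemma}
\begin{proof}
Let $Z_j=\sum_{k\le j}\nu_k(V_j)$. Condition on $L$ and apply
Lemma~\ref{hazard} to each $Q\in\PP_L$. Here $H(Q)$ is the sum of $\nu_k(Q)$
over all $k$ with $X_{<k}\cap Q=\emptyset$. If $Q$ is private to $j$, then
$V_j\subseteq Q$, and $X_{<k}$ misses $Q$ for every $k\le j$. So $Z_j\le H(Q)$.
A query is private to at most one index, and therefore
$$\E\Big[\sum_js_je^{Z_j/2}\Big]
\le\E\Big[\sum_{Q\in\PP_L}e^{H(Q)/2}\Big]\le2\lambda d.$$
If $s_j=0$ then $Z_j=0$. If $s_j\ge1$, the inequality $\ln u\le u$ gives
$$\frac{Z_j}2\le\ln\frac\lambda{s_j}+\frac{s_je^{Z_j/2}}{\lambda}.$$
Thus $\E[\one_\NN\sum_jZ_j]\le2\E[\one_\NN\Phi]+4d$, which is $O(d)$ by
Lemma~\ref{private}.\qed
\end{proof}

Next we prepare the choice of $k$. For every distribution $\nu$ fix one pair
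$(f,a)$ as in Lemma~\ref{flat}, and let $(f_k,a_k)$ be the pair of $\nu_k$.
Define
$$w_k=\frac{B(d-k+1)}{d^2a_k},\qquad k=1,\ldots,d.$$
Note that $f_k$, $a_k$ and $w_k$ are functions of $(L,X_{<k})$.

\begin{lemma}\label{mass}
$\Pr[w_1+\cdots+w_d<1]\le2^{-bd}$.
\end{lemma}
\begin{proof}
Let $\rho_k=n\nu_k(X_k)$, and let $n_\ell$ be the number of $x\in\Omega_d$ with
$L(x)=\ell$. By the chain rule, $\prod_k\rho_k=n^d/n_L$. The tree has at most
$2^T$ leaves, and $(n)_d/n^d\ge d!/d^d\ge e^{-d}$. Hence
$$\E\Big[\prod_k\rho_k\Big]
=\sum_{\ell:\,n_\ell>0}\frac{n_\ell}{(n)_d}\cdot\frac{n^d}{n_\ell}
\le(e2^\lambda)^d.$$
Applying Lemma~\ref{flat}(ii) conditionally on $(L,X_{<k})$, for
$k=d,\ldots,1$ in turn, gives $\E[\prod_k(a_k/\rho_k)^{1/4}]\le2^d$. By
H\"older's inequality,
$$\E\Big[\prod_ka_k^{1/5}\Big]
\le\E\Big[\prod_k(a_k/\rho_k)^{1/4}\Big]^{4/5}\,
\E\Big[\prod_k\rho_k\Big]^{1/5}\le(16e2^\lambda)^{d/5}.$$
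The inequality of arithmetic and geometric means, with $d!\ge(d/e)^d$, gives
$\sum_kw_k\ge(B/e)(\prod_ka_k)^{-1/d}$. So $\sum_kw_k<1$ implies
$\prod_ka_k>(B/e)^d$. By Markov's inequality, this has probability at most
$(16e^22^\lambda/B)^{d/5}\le2^{-bd}$.\qed
\end{proof}

We can now prove Theorem~\ref{KEY}.

\begin{proof}
Let $\theta$ be uniform on $(0,1]$ and independent of $X$. Consider the
following experiment.
\begin{enumerate}
\item If $L$ is wide, let $\tau=1$ and let $f$ be uniform on $U_L$.
\item If $L$ is narrow, let $\tau$ be the least $k$ with
$w_1+\cdots+w_k\ge\theta$, and let $f=f_\tau$. If there is no such $k$, set
$\tau=\infty$ and fail.
\item Draw an item $y$ from $f$. If $y\in X$, fail.
\item Choose $i$ uniformly from $\{\tau,\ldots,d+1\}$. Insert $y$ into $X$ as
entry number $i$, and call the result $X^+\in\Omega_{d+1}$.
\end{enumerate}
Since $y\in U_L$, we have $L(X^+)=L(X)$ by~(\ref{leaf}). When $L$ is narrow,
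\begin{equation}\label{stop}
\Pr[\tau=k\mid X]\le w_k\qquad\mbox{for }k=1,\ldots,d.
\end{equation}

Given $X$, the probability of failing in step 3 is at most
$d2^{\lambda/3}/n\le dB/n$ if $L$ is wide. If $L$ is narrow, it is at most
$\sum_kw_k\cdot da_k/n\le dB/n$, by~(\ref{stop}) and Lemma~\ref{flat}(i).
Together with Lemma~\ref{mass}, this shows that the experiment fails with
probability at most $\eta$.

For $v\in\Omega_{d+1}$ let
$$G_\theta(v)=(n)_{d+1}\Pr[\mbox{no failure and }X^+=v\mid\theta].$$
Let $Y$ be uniform on $\Omega_{d+1}$ and independent of $\theta$, and put
$G=G_\theta(Y)$. Then $\E[G]\ge1-\eta$.

\begin{claim}
$\E[G^2]\le1+CB/d$, where $C=C_0+2$.
\end{claim}

Suppose that the claim holds. Then $\E[(G-1)^2]\le CB/d+2\eta$. Let $\chi$ be
the indicator that the tree accepts $Y$. Since $X^+$ is accepted exactly when
$X$ is, the Cauchy--Schwarz inequality gives
$$p_d-\eta\le\E[G\chi]=p_{d+1}+\E[(G-1)\chi]
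\le p_{d+1}+\sqrt{p_{d+1}(CB/d+2\eta)},$$
as required.

It remains to prove the claim. Fix $\theta$. Call $c=(\ell,z)$ a
{\it stopping pair} if $L=\ell$, $\tau<\infty$ and $X_{<\tau}=z$ for some value
of $X$. For $r\in\{d-1,d,d+1\}$, let $F_r^c$ be the set of tuples in $\Omega_r$
that begin with $z$ and reach $\ell$.

Whether $\tau=k$ is determined by $(L,X_{<k})$, and on this event so is $f$.
This has two consequences. First, all tuples in $F_d^c$ have the same value
$k=|z|+1$ of $\tau$, the same distribution $f$, and the same number $m=d-k+2$ of
positions in step~4. Second, if $(\ell,z)$ and $(\ell,z')$ are stopping pairs,
then $z$ is not a proper prefix of $z'$. So, for each $r$, the sets $F_r^c$ are
pairwise disjoint.

The experiment sends $F_d^c$ into $F_{d+1}^c$. Thus $G_\theta$ vanishes outside
$\bigcup_cF_{d+1}^c$, and for $v\in F_{d+1}^c$,
$$G_\theta(v)=\frac{n-d}{m}\sum_{i=k}^{d+1}f(v_i)\,\one[v_{-i}\in F_d^c].$$
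Consequently
\begin{equation}\label{square}
\E[G^2\mid\theta]=\frac{n-d}{(n)_d}\sum_c\frac1{m^2}
\sum_{(v,i,j)}f(v_i)f(v_j),
\end{equation}
where $k$, $m$ and $f$ depend on $c$, and the inner sum is over all
$v\in F_{d+1}^c$ and $i,j\ge k$ with $v_{-i},v_{-j}\in F_d^c$. We split the
triples $(v,i,j)$ into four cases.

\medskip\noindent
{\it Case 1: $i\ne j$ and $v_{-ij}\in F_{d-1}^c$.}
The triple is determined by $i$, $j$, $v_{-ij}$, $v_i$ and $v_j$. Since $f$ is a
distribution, these triples add at most $m(m-1)|F_{d-1}^c|$ to the inner sum.
The sets $F_{d-1}^c$ are disjoint, so the contribution to~(\ref{square}) is at
most $(n-d)(n)_{d-1}/(n)_d\le1$.

\medskip\noindent
{\it Case 2: $i=j$.}
The triple is determined by $i$, $v_{-i}$ and $v_i$, so these triples add at
most $m|F_d^c|\max_yf(y)$ to the inner sum. Their contribution
to~(\ref{square}) is at most
$$\E\left[\one[\tau<\infty]\,\frac{n\max_yf(y)}{d-\tau+2}\ \Big|\ \theta\right].$$
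Now fix $X$ and average over $\theta$. If $L$ is wide we get at most
$2^{\lambda/3}/d\le B/d$. If $L$ is narrow, (\ref{stop}) and
Lemma~\ref{flat}(i) give at most $\sum_kw_ka_k/(d-k+2)\le B/d$.

\medskip
In the two remaining cases $i\ne j$ and $v_{-ij}\notin F_{d-1}^c$. The tuple
$v_{-ij}$ begins with $z$ and lies in $U_\ell$. By~(\ref{leaf}) it misses at
least one query of $\PP_\ell$. Every query $Q\in\PP_\ell$ that it misses meets
both $v_{-i}$ and $v_{-j}$, and so satisfies
\begin{equation}\label{pair}
Q\cap v=\{v_i,v_j\}.
\end{equation}

\noindent
{\it Case 3: $\ell$ is wide.}
By~(\ref{pair}), each $v$ occurs with at most $2T$ ordered pairs $(i,j)$. Also
$m=d+1$ and $f(y)\le2^{\lambda/3}/n$ for all $y$. There are at most $(n)_{d+1}$
tuples $v$ over all $c$. So the contribution to~(\ref{square}) is at most
$$\frac{(n-d)^2}{(d+1)^2}\cdot2T\cdot\frac{2^{2\lambda/3}}{n^2}
\le\frac{2\lambda2^{2\lambda/3}}{d}\le\frac Bd.$$

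\noindent
{\it Case 4: $\ell$ is narrow.}
Let $x=v_{-i}\in F_d^c$, and let $h\ge k$ be the position of $v_j$ in $x$. The
queries of $\PP_\ell$ that $v_{-ij}$ misses are exactly those that are private
to $h$ in~$x$. There is at least one, and by~(\ref{pair}) all of them contain
$v_i$. Hence $v_i\in V_h(x)$. The triple is determined by $i$, $x$, $h$ and
$v_i$. By Lemma~\ref{flat}(i), these triples add at most
$$m\sum_{x\in F_d^c}\sum_{h\ge k}f(x_h)f(V_h(x))
\le\frac{ma_k}{n}\sum_{x\in F_d^c}\sum_{h\ge k}\nu_k(V_h(x))$$
to the inner sum. Their contribution to~(\ref{square}) is at most
$$\E\Big[\one_\NN\sum_{k=1}^d\one[\tau=k]\,\frac{a_k}{d-k+2}
\sum_{h\ge k}\nu_k(V_h)\ \Big|\ \theta\Big].$$
By~(\ref{stop}) and Lemma~\ref{replace}, the average of this over $\theta$ is at
most
$$\frac B{d^2}\,\E\Big[\one_\NN\sum_{1\le k\le h\le d}\nu_k(V_h)\Big]
\le\frac{C_0B}{d}.$$

Adding the four cases gives $\E[G^2]\le1+(C_0+2)B/d$.\qed
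\end{proof}

\section{Upper Bound}

We now show that Theorem~\ref{LB} is tight.

\begin{theorem}\label{UB}
For every $n$ and $0<\delta<1$ there is a Monte Carlo adaptive algorithm that
counts with error $\delta$ and, for every $1\le d\le n$, has query complexity
at most
$$d\log\min\left\{\frac d\delta,\frac nd\right\}+13d$$
at $d$. If there are no defectives, it asks one query.
\end{theorem}

As in~\cite{BH20}, we distribute the items at random among about $d^2/\delta$
cells and count the cells that contain a defective. The search for these cells
uses binary splitting within groups, as in Hwang's method~\cite{H72}. The term
$\log d\log(1/\delta)$ in~(\ref{old}) comes from a separate stage that estimates
$d$. We do without this stage. We double a guess $D$ for $d$ and use nested
partitions, so that the work done for one guess is kept for the next.

Let $n'$ be the least power of two with $n'\ge2n$. Add $n'-n$ non-defective
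dummy items, and arrange all $n'$ items in a uniformly random order. For a power
of two $N\le n'$, cut this order into $N$ intervals of equal length, and call
them {\it $N$-cells}. A cell is {\it defective} if it meets $I$. Let $g$ be the
least power of two with $g\ge3/\delta$, and put
$$N_D=\min\{gD^2,n'\}.$$
If a union of at most $2^j$ cells is known to be positive, binary search finds a
defective one among them with at most $j$ queries. The algorithm appears in
Figure~\ref{Alg}. We call an iteration of step~2 {\it phase $D$}.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{30em}
\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=xxx\=\kill
\>\underline{{\bf Count}$(n,\delta)$}\\
1)\> Order the items at random and set $\CC\gets\emptyset$.\\
2)\> For $D=1,2,4,\ldots$\\
3)\>\> Replace each member of $\CC$ by one defective $N_D$-cell\\
\>\> inside it, found by binary search.\\
4)\>\> For each $D$-cell $W$\\
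5)\>\>\> While the query $W\setminus\bigcup\CC$ is positive\\
6)\>\>\>\> Find a defective $N_D$-cell in $W\setminus\bigcup\CC$\\
\>\>\>\> by binary search and add it to $\CC$.\\
7)\>\>\>\> If $|\CC|=D$, go to the next value of $D$.\\
8)\>\> Output $|\CC|$ and halt.
\end{tabbing}
\end{minipage}}
\end{center}
\caption{Counting the defectives with nested partitions.}
\label{Alg}
\end{figure}

\begin{proof}
If $d=0$, the first query is negative and the output is $0$. Let $d\ge1$. The
members of $\CC$ are disjoint defective cells, so $|\CC|\le d$. A phase $D\ge2$
starts with $|\CC|=D/2$. Hence every phase that is reached has $D\le2d\le n'$,
and all the cells used by the algorithm are defined.

We first count the queries. Let $D^*$ be the last phase and let $r$ be the
output, so that $1\le r\le\min\{d,D^*\}$. A member that is added in phase $D$
costs one positive query in step~5, at most $\log(N_D/D)$ queries in step~6, and
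at most $\log(N_{D^*}/N_D)$ queries in all later executions of step~3. The sum
is
$$1+\log(N_{D^*}/D^*)+\log(D^*/D).$$
Phase $D$ adds at most $D$ members and has at most $D$ negative queries in
step~5. Since $\sum_{D\le D^*}D(1+\log(D^*/D))\le4D^*\le8d$, the total is at
most
$$r\log(N_{D^*}/D^*)+9d.$$
As $g<6/\delta$, the first term is at most
$r\log(gD^*)\le d\log(12d/\delta)$. As $n'<4n$ and $r\log(d/r)\le d$, it is also
at most $r\log(n'/r)\le d\log(n'/d)+d\le d\log(8n/d)$. So the algorithm asks at
most $d\log(12R)+9d\le d\log R+13d$ queries.

We turn to the error. If the algorithm halts in phase $D$, then every defective
lies in a member of $\CC$. The output is then the number of defective
$N_D$-cells, and it is less than $D$. It is correct if $N_D=n'$. So an error in
phase $D$ implies that $N_D=gD^2$ and that the defectives occupy fewer than
$k:=\min\{d,D\}$ of the $N_D$-cells.

Reveal the positions of the defectives one at a time. Call a step {\it bad} if
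fewer than $k$ cells are occupied before it and the new defective falls in an
occupied cell. An occupied cell has fewer free positions than an unoccupied one.
So, given the past, a step is bad with probability at most $k/N_D$, and a block
of $k$ consecutive steps contains a bad step with probability at most
$k^2/N_D\le1/g$. If fewer than $k$ cells are occupied at the end, then each of
$\lfloor d/k\rfloor$ disjoint blocks contains a bad step. An error in phase $D$
therefore has probability at most $g^{-\lfloor d/k\rfloor}$.

Let $D_0$ be the largest power of two that is at most $d$. The possible phases
are $2D_0$ and $D_0/2^i$ for $i\ge0$. Thus the error probability is at most
$g^{-1}+\sum_{i\ge0}g^{-2^i}\le3/g\le\delta$.\qed
\end{proof}

\section{Appendix}

Here we apply Theorem~\ref{KEY} to expected query complexity, to large error
probabilities and to approximate counting. Put $R_1=\min\{d,n/d\}$.

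\begin{lemma}\label{TV}
Let $\lambda\ge1$ and $1\le d<d'\le\min\{2d,n\}$. Every randomized adaptive
algorithm that never asks more than $\lambda d$ queries satisfies
$$p_d-p_{d'}\le O\Big((d'-d)\sqrt{2^\lambda/R_1}\Big).$$
\end{lemma}
\begin{proof}
We may assume that $\xi:=2^\lambda/R_1\le1$. For $d\le k<d'$, apply
Theorem~\ref{KEY} with $k$ in place of $d$ and with $b=1$. Then
$B/k\le2^{12}\xi$ and $\eta=2^{-k}+kB/n\le(1+2^{13})\xi$. So
$p_k-p_{k+1}\le O(\sqrt\xi)$. Now sum over $k$.\qed
\end{proof}

\begin{theorem}\label{AVG}
Let $0<\delta<1$ and $1\le d\le n$, and let $A$ count with error $\delta$. Then
the expected query complexity of $A$ at $d$ is at least
$$(1-\delta)d\log R-O(d),$$
and its query complexity at $d$ is at least
$$d\log R-4d\log\frac1{1-\delta}-O(d).$$
\end{theorem}
\begin{proof}
We may assume that $R\ge2$, so that $n\ge2d$. Let $M$ be the number of queries
that $A$ asks on a uniformly random set of size $d$, and let
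$\Gamma(\lambda)=\Pr[M\le\lambda d]$. We bound $\Gamma$ in two ways.

Let $1\le\lambda\le\log R_1$. Put $\xi=2^\lambda/R_1$ and
$m=\lceil\xi^{-1/4}\rceil\le d$. There is $i\in[m]$ such that, on a random set
of size $d$, $A$ outputs $d+i$ with probability at most $1/m$. Run $A$ for at
most $\lambda d$ queries, and accept if it halts with an output other than
$d+i$. Then $p_d\ge\Gamma(\lambda)-1/m$ and $p_{d+i}\le\delta$. By
Lemma~\ref{TV},
\begin{equation}\label{tail1}
\Gamma(\lambda)\le\delta+O\big((2^\lambda/R_1)^{1/4}\big).
\end{equation}

Next let $1\le\lambda\le\log R$ and put $\zeta=2^\lambda/R$. This time accept if
$A$ halts within $\lambda d$ queries with output $d$. Then
$p_d\ge\Gamma(\lambda)-\delta$ and $p_{d+1}\le\delta$. Apply Theorem~\ref{KEY}
with $2^{-b}=\zeta^{1/6}$. We have $B=2^7\zeta^{1/6}R$, so both $\eta$ and
$\delta B/d$ are $O(\zeta^{1/6})$. Hence
\begin{equation}\label{tail2}
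\Gamma(\lambda)\le2\delta+O\big((2^\lambda/R)^{1/12}\big).
\end{equation}

Use~(\ref{tail1}) for $\lambda\le\log R_1$ and~(\ref{tail2}) for larger
$\lambda$. This gives
$$\frac{\E[M]}d\ge\int_1^{\log R}(1-\Gamma(\lambda))\,{\rm d}\lambda
\ge(1-\delta)\log R-\delta\log\frac R{R_1}-O(1).$$
The first bound follows, because
$\delta\log(R/R_1)\le\delta\log(1/\delta)\le1$.

For $\delta\le1/3$ the second bound follows from Theorem~\ref{LB}. For
$\delta>1/3$ we have $R\le3R_1$. Let $M^*$ be the query complexity at $d$, and
let $\lambda=\max\{1,M^*/d\}$, so that $\Gamma(\lambda)=1$. Either
$\lambda>\log R_1$, or~(\ref{tail1}) gives
$(1-\delta)^4=O(2^\lambda/R_1)$. In both cases the bound follows from
$M^*\ge(\lambda-1)d$.\qed
\end{proof}

The factor $1-\delta$ cannot be improved, as a device from~\cite{BB18} shows.
Let $\delta'=\min\{\delta,1/\log(2d)\}$. With probability $\delta-\delta'$
output $0$ at once, and otherwise run {\bf Count}$(n,\delta')$. The error is at
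most $\delta$. Since $\delta'\log(d/\delta')\le2$, the expected number of queries
is at most
$$(1-\delta)d\log R+d\log(\delta/\delta')+O(d).$$
So the first bound of Theorem~\ref{AVG} is tight up to $O(d)$ when
$\delta\le1/\log(2d)$, and up to $d\log\log(2d)+O(d)$ for all $\delta$.

\begin{theorem}\label{APP}
Let $n\ge d^2$ and let $\Delta$ be an integer with $1\le\Delta\le\sqrt d$.
Consider randomized adaptive algorithms that, for every $I$, output a number
within $\Delta$ of $|I|$ with probability at least $2/3$. Their optimal query
complexity at $d$ is
$$d\log\frac d{\Delta^2}\pm O(d).$$
\end{theorem}
\begin{proof}
For the lower bound we may assume that $d\ge9$. Then $d'=d+2\Delta+1\le2d\le n$
and $R_1=d$. Let $M$ be the query complexity at $d$, and let
$\lambda=\max\{1,M/d\}$. Accept if the algorithm halts within $\lambda d$
queries with an output of at most $d+\Delta$. Then $p_d-p_{d'}\ge1/3$, and
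Lemma~\ref{TV} gives $\lambda\ge\log(d/\Delta^2)-O(1)$.

For the upper bound we use the linear counting estimator of~\cite{WVT90} and two
known algorithms. The first~\cite[Lemma~5 of the arXiv version]{BH20} asks
$O(d)$ queries and returns an integer $D$ such that $D\le8d$ always and $D\ge d$
with probability at least $5/6$. The second~\cite{CDX14,ST05} is deterministic
and finds $r\ge1$ defectives among $N$ items with $r\log(N/r)+O(r)$ queries,
without knowing $r$.

One query tells us whether $I$ is empty. If it is not, compute $D$ and let
$N=\max\{2D,\lceil96D^2/\Delta^2\rceil\}$. Place the items independently and
uniformly in $N$ cells. Find the number $r$ of defective cells by running the
second algorithm on the cells. Output an integer $j\in[0,D]$ for which
$\psi(j)=N(1-(1-1/N)^j)$ is closest to $r$. Since $r\le d$ and
$N=O(d^2/\Delta^2)$, this takes at most $d\log(d/\Delta^2)+O(d)$ queries.

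Condition on a value $D\ge d$. Then $\E[r]=\psi(d)$. Resampling the cell of one
defective changes $r$ by at most $1$, and only if the old or the new cell holds
another defective. This has probability at most $2d/N$. By the Efron--Stein
inequality, the variance of $r$ is at most $d^2/N$. By Chebyshev's inequality,
$|r-\psi(d)|\le\Delta/4$ with probability at least $5/6$. In that case
$|\psi(j)-\psi(d)|\le\Delta/2$. Since
$\psi(i+1)-\psi(i)=(1-1/N)^i\ge1/2$ for $0\le i\le D$, we get $|j-d|\le\Delta$.
This argument applies to every value of $d=|I|\ge1$, and the total error
probability is at most $1/3$.\qed
\end{proof}

\end{document}
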